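# Repairing AI Errors by Vote: The Exact Worst-Case Price in a Model of Delegation and Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

AI systems are often improved by removing the errors that reviewers catch. We ask what this does to the quality of workers who already delegate to the system, in the model of Huang, Xiao and Vishnoi. We give each error a visibility, and assume that workers and reviewers detect it independently, at exponential rates proportional to that visibility.

For every finite panel of reviewers and every monotone voting rule, we determine the exact worst-case factor by which repair multiplies the institution's loss. The factor is the same for every convex verification cost. It equals $\binom n{k-1}$ for a $k$-of-$n$ vote among equally thorough reviewers, and no panel of size $n$ is worse than such a majority vote. We also characterize the repair rules that never lower worker quality. Large harm requires strong verifiers: if any repair multiplies a worker's undetected errors by $G$, then $G^G\le1/\rho$, where $\rho$ is the fraction of errors the worker used to miss. This bound on $G$ is asymptotically sharp.

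## 1 Introduction

An AI error can be inspected at two stages. Before release, reviewers flag errors and the developer repairs them, often only when several reviewers agree. After release, a worker decides how carefully to check the output. Errors that are conspicuous to reviewers are also the ones that reward the worker for checking, so the first stage changes the incentives at the second.

Huang, Xiao and Vishnoi [1] model the second stage. A worker chooses delegation and verification to maximize private utility, and *worker quality* is the institution's utility at that choice. They represent a more accurate AI by a higher success probability, with the detection function held fixed. Removing caught errors, however, changes the detection function too.

This suggests a question: *if an AI is improved by removing the errors that verifiers catch, does worker quality rise, and does it matter how the verifiers vote?* We consider repairs that introduce no new errors and whose effects the worker knows exactly.

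**Related work.** That safer technology can reduce care is a classical observation [2, 3]. For AI, it appears in models of decision authority [4] and contracting [5]. Aouad, Lykouris and Zhong [6] give conditions under which greater AI proficiency lowers productivity, and [1] shows that better AI can draw weak verifiers into harmful delegation. These papers vary scalar parameters of the technology. We study which errors are removed, and optimize over the procedures that select them.

The closest benchmark is due to Lijo [7], who builds on Koopman's search theory [8]. With a single exponential detection rate and linear cost, the rate of undetected errors is independent of AI accuracy until the worker stops checking. Theorem 3.1 shows that, once errors differ in visibility, requiring corroboration turns this neutrality into a strict increase.

Error-specific detection rates are standard in software reliability [9]. Human feedback can make a model's errors harder to detect [10], and majority review leaves the errors that reviewers tend to miss together [11]. Sah and Stiglitz [12] compare voting rules by the decisions they produce, whereas we compare them through a downstream worker's effort. Work on backward compatibility [13] concerns updates that introduce new errors, which ours never do.

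We use two classical tools: the aging theorem of Birnbaum, Esary and Marshall [14], and Sperner's theorem [15].

**Our contributions.** All results concern the visibility model of Section 2 and workers who already delegate.

- **Who loses.** Assume linear verification cost, effort below its cap, and errors of unequal visibility. A panel that reviews every error and requires corroboration raises the undetected errors of exactly those workers who catch more errors than it does (Theorem 3.1).
- **By how much.** For any convex cost, we find the exact worst-case price of every panel and identify the worst panels of each size (Theorem 3.2 and Corollary 3.3).
- **Arbitrary repairs.** We characterize the rules that never lower quality, and bound the harm of all others in terms of the worker's miss rate (Theorems 3.4 and 3.5).
- **Remedies.** A single review of random depth is always safe. If a panel must filter false flags, we determine the infimum of its price (Section 4).

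## 2 Model

**Worker and institution.** We use the model of [1]. The worker either performs a task, with success probability $p_w$ and cost $C_w$, or delegates it to an AI with success probability $p_a$ and cost $C_a$. Utility is affine in the delegation probability, so these two choices suffice. Ties are resolved in favor of delegation.

A delegating worker chooses effort $s\in[0,1]$ at cost $C_v(s)$, detects an AI error with probability $\phi(s)$, and redoes the task on detection. Throughout, $C_v$ is convex and continuously differentiable, with $C_v(0)=0$ and $C_v'>0$ on $(0,1]$.

Let $B_W=b_W+\ell_W$ and $B_I=b_I+\ell_I$ be the success gain plus the failure loss of the worker and the institution. If $F$ is the failure probability, their utilities are
$$U_W=b_W-B_WF-\mathrm{cost},\qquad U_I=b_I-B_IF-\xi\,\mathrm{cost}.$$
All parameters are nonnegative. As in [1], we assume $B_I>\xi B_W$. We also assume $K:=B_Wp_w-C_w>0$, since otherwise the worker never verifies.

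Worker quality $Q$ is $U_I$ at the worker's optimal action. The *institutional loss* is $\Lambda:=b_I-Q$.

**Error visibility.** We describe the AI by a measure $\mu$ on $(0,\infty)$ with mass $m=1-p_a>0$ and finite first moment. A search of depth $x$ misses an error of visibility $\theta$ with probability $e^{-\theta x}$. A worker with verification reliability $\alpha>0$ searches to depth $\alpha s$. Set
$$R(x)=\int e^{-\theta x}\,d\mu,\qquad S(x)=\int\theta e^{-\theta x}\,d\mu,\qquad \phi(s)=1-\frac{R(\alpha s)}m .$$
This covers both detection functions used in [1]. A point mass at $1$ gives $\phi(s)=1-e^{-\alpha s}$, and exponentially distributed visibility with mean $1$ gives $\phi(s)=1-1/(1+\alpha s)$.

Under delegation,
$$F=(1-p_w)m+p_wR(\alpha s),\qquad \mathrm{cost}=C_a+C_v(s)+(m-R(\alpha s))C_w .$$
The worker therefore minimizes
$$\Lambda_W:=b_W-U_W=C_a+\big(B_W(1-p_w)+C_w\big)m+KR(\alpha s)+C_v(s).\tag{1}$$
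This is strictly convex in $s$, and from now on $s$ denotes its minimizer. We call $r=R(\alpha s)$ the *escape rate* and $\rho=r/m$ the worker's *miss rate*. An *instance* is a choice of all these parameters under which the worker delegates.

**Repairs.** A *repair rule* is a Borel function $h:(0,\infty)\to[0,1]$, where $h(\theta)$ is the fraction of errors of visibility $\theta$ that survive. It replaces $\mu$ by $h\mu$, and the worker re-optimizes.

Tildes mark quantities after repair, and $G:=\tilde r/r$. Repair weakly lowers (1) at every effort, so the worker still delegates and is weakly better off.

**Panels.** A *panel* consists of $n$ reviewers with depths $a_1,\dots,a_n>0$ and a voting rule. Every error is shown to the panel. Given $\theta$, reviewer $i$ flags it with probability $1-e^{-a_i\theta}$, independently of the other reviewers and of the worker. A nonconstant, nondecreasing Boolean function of the flags decides whether the error is removed.

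A set $B$ of reviewers is *blocking* if the error survives whenever all members of $B$ miss it. Its weight is $\sum_{i\in B}a_i$. Let $w$ be the least weight of a blocking set, and let $N$ be the number of inclusion-minimal blocking sets. The panel's repair rule satisfies
$$e^{-w\theta}\le h(\theta)\le Ne^{-w\theta}.\tag{2}$$

If $N=1$, one flag from a fixed group is necessary and sufficient for repair, and we call the panel *any-flag*. Otherwise we call it *corroborating*. A $k$-of-$n$ vote, which repairs on at least $k$ flags, is corroborating for every $k\ge2$.

## 3 Theoretical results

**Who gains from a repair.** The panel misses a fraction $\tilde m/m$ of all errors. With linear cost, comparing this fraction with $\rho$ decides the outcome.

**Theorem 3.1 (Workers helped and hurt).** *Suppose that $C_v$ is linear, $s<1$, and $\mu$ is not a point mass. For every corroborating panel:*

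- *(Helped) If $\rho>\tilde m/m$, then $\tilde r<r$ and $\tilde Q>Q$.*
- *(Unchanged) If $\rho=\tilde m/m$, then $\tilde r=r$.*
- *(Hurt) If $\rho<\tilde m/m$, then $\tilde r>r$. If also $p_w=1$, then $\tilde Q<Q$ for all sufficiently large $\ell_I$.*

*Every worker who still verifies after the repair is in the third case. For an any-flag panel, $\tilde r=\min\{r,\tilde m\}$.*

For $C_v(s)=cs$, a positive search depth below the cap solves $S(\alpha s)=c/(K\alpha)$, so $\rho$ falls as $\alpha$ grows. The additional escapes therefore come from the *strong* verifiers. This contrasts with the over-delegation mechanism of [1], which affects weak ones.

For example, take $\phi(s)=1-1/(1+30s)$, $C_v(s)=s$ and
$$(p_a,p_w,B_W,C_w,C_a,\xi)=(0.9,\,1,\,14,\,2,\,0,\,0.3).$$
A majority of three reviewers of depth $3$ gives $\tilde R(x)=0.1\big(\frac3{7+x}-\frac2{10+x}\big)$. AI accuracy rises from $90\%$ to $97.7\%$, and the worker's search depth falls from $5$ to about $1.31$. The escape rate rises from $1.67\%$ to $1.84\%$, and quality falls whenever $B_I\ge49$.

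**The price of a panel.** Fix $C_v$. The *price* of a panel is the least $\Gamma\ge1$ such that $\tilde\Lambda\le\Gamma\Lambda$ in every instance with that cost function.

**Theorem 3.2 (Exact price).** *For every $C_v$ and every panel,*
$$\Gamma=\sup_{\theta>0}\,e^{w\theta}h(\theta).\tag{3}$$
*This is also the least constant $\Gamma\ge1$ for which $\tilde r\le\Gamma r$ always holds.*

**Corollary 3.3 (Majority is worst).**

1. *A panel has price $1$ if and only if it is any-flag.*
2. *A $k$-of-$n$ vote with equal depths has price $\binom n{k-1}$.*
3. *Every panel of $n\ge2$ reviewers has price at most $\binom n{\lfloor n/2\rfloor}$. Equality holds exactly for equal-depth $k$-of-$n$ votes with $k-1\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$.*

Equal-depth majorities of three, five and seven thus have prices $3$, $10$ and $35$, however thorough the reviewers are.

**Arbitrary repairs.** We next drop the assumption that $h$ comes from a panel.

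**Theorem 3.4 (Safe repairs).** *Fix $C_v$ and a repair rule $h$, and let $H(\theta)=h(\theta)^{1/\theta}$. The following are equivalent:*

1. *$\tilde Q\ge Q$ in every instance.*
2. *$\tilde r\le r$ in every instance.*
3. *$H$ is nondecreasing.*

*If $H$ is strictly increasing and $\mu$ is not a point mass, then $\tilde r<r$ and $\tilde Q>Q$.*

We call such rules *safe*. The quantity $-\ln H(\theta)$ is the depth at which a single reviewer would match the repair on errors of visibility $\theta$. A repair is safe exactly when it effectively searches at least as deeply for subtle errors as for obvious ones.

**Theorem 3.5 (Harm and the miss rate).** *For every repair rule and every instance with $s>0$,*
$$G\ln G\;\le\;\frac{C_v'(\tilde s)}{C_v'(s)}\Big(1-\frac{\tilde s}s\Big)\ln\frac1\rho\;\le\;\ln\frac1\rho.\tag{4}$$
*For every $C_v$ and all $0<\tilde s<s<1$, there is a sequence of instances and majority panels with these efforts along which $G\to\infty$ and the ratio of the two sides of the first inequality tends to $1$.*

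Here $0\ln0=0$, and if $s=0$ then $G\le1$. For a worker who catches $90\%$ of errors, (4) gives $G<2.51$. By Lemma 3.6 below, the same bound holds for institutional loss. The large prices in Corollary 3.3 therefore concern workers who previously missed almost nothing.

### 3.1 Overview of the proofs

We first reduce quality to the escape rate.

**Lemma 3.6 (Escapes and quality).** *We have $\tilde\Lambda\le\max\{1,G\}\Lambda$, and $\tilde\Lambda<\Lambda$ if $G<1$. If $p_w=1$, then $\tilde\Lambda/\Lambda\to G$ as $\ell_I\to\infty$.*

The main step is to view the repair through the errors that escaped before it. Define
$$d\pi=\frac{e^{-\theta\alpha s}}r\,d\mu,\qquad t=\alpha(s-\tilde s),\qquad g(\theta)=h(\theta)e^{\theta t},\qquad \kappa=\frac{C_v'(\tilde s)}{C_v'(s)},$$
with $\kappa=1$ when $\tilde s=s$. Then $\pi$ is a probability measure, $t$ is the search depth the worker gives up, and $g(\theta)$ is the factor by which escapes of visibility $\theta$ change. Expectations are under $\pi$ unless indicated otherwise.

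**Lemma 3.7 (Incentive constraint).** *We have $\tilde s\le s$, $\kappa\le1$, and*
$$G=\mathbb E[g],\qquad 1/\rho=\mathbb E[e^{\theta\alpha s}],\qquad \mathbb E[\theta g]\le\kappa\,\mathbb E[\theta].\tag{5}$$
*The inequality is an equality if $0<\tilde s\le s<1$.*

Incentives thus bound escapes *weighted by visibility*, while the institution bears their unweighted total. Two error types suffice to exploit the difference.

**Lemma 3.8 (Two-type instances).** *Fix $C_v$, $h$, $\alpha>0$ and $0<\tilde s<s<1$, which determine $t$, $g$ and $\kappa$. Suppose $g(\theta_1)>\kappa>g(\theta_2)$. Then there is an instance with $p_w=1$ and these optimal efforts in which $\pi$ is supported on $\{\theta_1,\theta_2\}$, with weights determined by*
$$\pi_1\theta_1\big(g(\theta_1)-\kappa\big)=\pi_2\theta_2\big(\kappa-g(\theta_2)\big).\tag{6}$$

**To Theorems 3.1 and 3.4.** The sign of $g-1$ is the sign of $H-e^{-t}$. If $H$ is monotone, this sign changes at most once, and (5) can be used to compare $G$ with $1$. For corroborating panels, $H$ is monotone in the harmful direction.

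**Lemma 3.9 (Panels favor visible errors).** *For an any-flag panel, $H\equiv e^{-w}$. For a corroborating panel, $H$ is strictly decreasing.*

Weak monotonicity here is the theorem of [14] for systems of exponential components.

**To Theorem 3.2.** The worker never gives up more than $w$ units of depth, which bounds $g$. Removing a very visible error type makes the worker give up almost exactly $w$.

**To Theorem 3.5.** We apply Jensen's inequality on both sides of the constraint in (5).

## 4 Interventions

Practical procedures often review only some errors, or review them to varying depths.

**Proposition 4.1 (Randomized and partial review).**

1. *Suppose each error is reviewed once, at a random depth $A\ge0$ independent of the error, and is removed if flagged. This rule is safe. If $A$ is nonconstant and $\mu$ is not a point mass, it strictly raises quality.*
2. *If a rule $h\not\equiv1$ removes only errors flagged by at least two members of a fixed panel, it is unsafe.*
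3. *If $h\ge\varepsilon>0$ everywhere, then $G^G\le1/\varepsilon$.*

Sending only a random sample of errors to a majority vote therefore limits the harm, but does not make the vote safe.

One reason to require corroboration is that reviewers raise false flags. Suppose a harmless feature attracts flags like an error of visibility $\theta_0$. We ask the panel to leave such features alone with high probability, while removing most errors of visibility $\theta_1>\theta_0$.

**Theorem 4.2 (The price of filtering).** *Let $0<\theta_0<\theta_1$ and $\delta_0,\delta_1\in(0,1)$. Over panels of all sizes and depths with $h(\theta_0)\ge1-\delta_0$ and $h(\theta_1)\le\delta_1$,*
$$\inf\Gamma=\max\Big\{1,\;(1-\delta_0)\,\delta_1^{-\theta_0/\theta_1}\Big\}.$$

For $\theta_1=10\theta_0$ and $\delta_0=\delta_1=0.01$, the infimum is about $1.57$. The construction uses a shallow screen whose flags are confirmed by a much deeper review.

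This design already helps with two reviewers. If both must flag and their depths are $a$ and $2a$, then (3) gives
$$\Gamma=\max_{0\le u\le1}(1+u-u^2)=\tfrac54,$$
compared with $2$ for equal depths.

## 5 Omitted proofs

### 5.1 Proofs of the lemmas

**Lemma 3.6.** The definitions give
$$\Lambda=\xi\Lambda_W+(B_I-\xi B_W)F.$$
We have $\tilde\Lambda_W\le\Lambda_W$. Since $\tilde m\le m$, we also have $\tilde F\le\max\{1,G\}F$. If $G<1$ then $\tilde F<F$, because $K>0$ implies $p_w>0$. This proves the first two claims.

The worker's action does not depend on $\ell_I$, so $\tilde\Lambda/\Lambda\to\tilde F/F$ as $\ell_I\to\infty$. When $p_w=1$, this limit is $G$. ∎

**Lemma 3.7.** The derivative of (1) at effort $u$ is $C_v'(u)-K\alpha S(\alpha u)$, which is positive for $u>s$. Since $\tilde S\le S$, it remains positive there after repair. Hence $\tilde s\le s$, and $\kappa\le1$ by convexity.

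The definition of $\pi$ gives the two identities in (5), as well as
$$r\,\mathbb E[\theta]=S(\alpha s),\qquad r\,\mathbb E[\theta g]=\tilde S(\alpha\tilde s).$$
If $\tilde s=s$, the inequality follows from $g=h\le1$. Otherwise $s>0$ and $\tilde s<1$, so optimality gives
$$K\alpha\tilde S(\alpha\tilde s)\le C_v'(\tilde s)=\kappa C_v'(s)\le\kappa K\alpha S(\alpha s).$$
Whenever both efforts are interior, this chain holds with equalities. ∎

**Lemma 3.8.** Let $\pi$ be the probability measure given by (6), so that $\mathbb E[\theta g]=\kappa\mathbb E[\theta]$. Set $d\mu=re^{\theta\alpha s}d\pi$, with $r$ chosen to make $m=1/2$, and set
$$K=\frac{C_v'(s)}{\alpha r\,\mathbb E[\theta]}.$$
Then $K\alpha S(\alpha s)=C_v'(s)$ and $K\alpha\tilde S(\alpha\tilde s)=C_v'(\tilde s)$. By strict convexity, $s$ and $\tilde s$ are the optimal efforts.

Take $p_w=1$, $C_a=0$, $\ell_W=K$ and $b_W=C_w>2(Kr+C_v(s))$. Then $B_W-C_w=K$, as required. The worker's loss from delegating is $C_w/2+Kr+C_v(s)$, which is below the manual loss $C_w$. Any institutional parameters with $B_I>\xi B_W$ complete the instance. ∎

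**Lemma 3.9.** We include the classical induction [14, 16]. Form a random set by including each $i$ independently with probability $u_i$. Let $\Psi(u)$ be the probability that this set belongs to a given upward-closed family. We claim that, for $0<c<1$,
$$\Psi(u_1^c,\dots,u_n^c)\ge\Psi(u)^c.$$

For $n=0$ this is trivial. Otherwise put $z=u_n$ and condition on the last element, so that $\Psi(u)=zX+(1-z)Y$ with $X\ge Y$. By induction,
$$\Psi(u_1^c,\dots,u_n^c)\ge Y^c+(zX)^c-(zY)^c\ge\big(Y+z(X-Y)\big)^c.$$
The last step uses concavity of $x^c$: its increment over an interval of length $z(X-Y)$ is at least as large starting from $zY$ as starting from $Y$.

Apply the claim to the blocking sets, with $u_i=e^{-a_i\theta}$. It gives $h(c\theta)\ge h(\theta)^c$, so $H$ is nonincreasing. Since $H$ is real analytic on $(0,\infty)$, it is constant or strictly decreasing. By (2), its limit at infinity is $e^{-w}$.

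If $N=1$, then $h(\theta)=e^{-w\theta}$. If $N\ge2$, take a blocking set $B$ of weight $w$ and a different minimal blocking set $B'$. With positive probability exactly the members of $B'$ miss, and then not all members of $B$ do. Hence
$$h(\theta)>e^{-w\theta}\quad\text{for all }\theta>0,\tag{7}$$
so $H$ is not constant. ∎

### 5.2 Proof of Theorem 3.1

Consider a corroborating panel. We show that $\tilde r-r$ and $\tilde m-r$ have the same sign. This is immediate if $\tilde s=0$, because then $\tilde r=\tilde m$.

Suppose $\tilde s>0$. Both efforts are interior and $\kappa=1$, so Lemma 3.7 gives $\mathbb E[\theta(g-1)]=0$. By Lemma 3.9, $g-1$ has at most one zero. Since $\pi$ is not a point mass, $g-1$ must take both signs.

As $H$ is continuous and strictly decreasing, there is a $\theta_*>0$ such that $(\theta_*-\theta)(g(\theta)-1)>0$ for all $\theta\ne\theta_*$. Therefore
$$\theta_*(G-1)=\mathbb E\big[(\theta_*-\theta)(g-1)\big]>0,$$
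and $r<\tilde r\le\tilde m$. This proves the claims about escapes. Lemma 3.6 gives those about quality.

For an any-flag panel, $\tilde R(x)=R(x+w)$. With linear cost and $s<1$, the optimality conditions give $\alpha\tilde s=\max\{\alpha s-w,0\}$. Thus $\tilde r=R(\max\{\alpha s,w\})=\min\{r,\tilde m\}$. ∎

### 5.3 Proofs of Theorem 3.2 and Corollary 3.3

Let $\Gamma_*$ denote the right side of (3). By (2), $1\le\Gamma_*\le N$.

**Upper bound.** If $t>w$, then (2) gives $g>1$ everywhere, contradicting (5). Hence $t\le w$, so $g\le\Gamma_*$ and $G\le\Gamma_*$. Lemma 3.6 yields $\tilde\Lambda\le\Gamma_*\Lambda$.

**Lower bound.** There is nothing to prove if $\Gamma_*=1$. Otherwise let $1<\gamma<\Gamma_*$, and choose $\theta_1$ and $t\in(0,w)$ with $h(\theta_1)e^{t\theta_1}>\gamma$. Put $s=2/3$, $\tilde s=1/3$ and $\alpha=3t$. This fixes $\kappa\in(0,1]$.

As $\theta_2\to\infty$,
$$g(\theta_2)\le Ne^{-(w-t)\theta_2}\to0.$$
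So Lemma 3.8 applies for large $\theta_2$, and (6) gives $\pi_1\to1$. Eventually $G\ge\pi_1g(\theta_1)>\gamma$. By Lemma 3.6, $\tilde\Lambda/\Lambda>\gamma$ for large $\ell_I$. This proves Theorem 3.2. ∎

**The corollary.** Part 1 follows from (2) and (7).

Let $N_w$ be the number of blocking sets of weight $w$, all of which are minimal. The union of two distinct minimal blocking sets has weight greater than $w$. Inclusion–exclusion therefore gives
$$\lim_{\theta\to\infty}e^{w\theta}h(\theta)=N_w,\qquad\text{and hence}\qquad N_w\le\Gamma\le N.$$
In a $k$-of-$n$ vote, the minimal blocking sets are the sets of size $n-k+1$. With equal depths, $N_w=N=\binom n{k-1}$. This proves part 2.

The minimal blocking sets form an antichain. Sperner's theorem [15] states that an antichain of subsets of an $n$-element set has at most $\binom n{\lfloor n/2\rfloor}$ members. Equality holds only for the family of all $j$-element sets, with $j\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. This gives the bound in part 3. It also shows that equality requires one of the stated votes, with $\Gamma=N\ge2$.

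In that case the union bound in (2) is strict, since all reviewers can miss at once. So $e^{w\theta}h(\theta)$ extends continuously to $[0,\infty)$, stays below $N$, and tends to $N_w$. Its supremum can equal $N$ only if $N_w=N$. Then all $j$-element sets have the same weight. Since $1\le j\le n-1$, the depths are equal. The converse follows from part 2. ∎

### 5.4 Proof of Theorem 3.4

**(3) implies (2).** If $g\le1$ almost surely, then $G\le1$. Otherwise $g-1$ takes both signs, because $\mathbb E[\theta(g-1)]\le0$ by (5). Since $H$ is nondecreasing, $\theta_*=\inf\{\theta:g(\theta)>1\}$ lies in $(0,\infty)$, and $(\theta-\theta_*)(g-1)\ge0$ everywhere. Hence
$$\theta_*(G-1)\le\mathbb E[\theta(g-1)]\le0.$$

Now suppose $H$ is strictly increasing. In the first case, $g=1$ at no more than one point. In the second, $(\theta-\theta_*)(g-1)>0$ for $\theta\ne\theta_*$. Either way, $G<1$ if $\pi$ is not a point mass, and Lemma 3.6 gives $\tilde Q>Q$.

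**(2) implies (1).** This follows from Lemma 3.6.

**(1) implies (3).** Suppose $\theta_1<\theta_2$ and $H(\theta_1)>H(\theta_2)$. Choose $t>0$ with $e^{-t}$ strictly between these values, so that $g(\theta_1)>1>g(\theta_2)$.

Set $s=1/2$ and $\tilde s=1/2-t/\alpha$. As $\alpha\to\infty$ we have $\kappa\to1$, so Lemma 3.8 eventually applies. By (6),
$$G-\kappa=\pi_1\big(g(\theta_1)-\kappa\big)\big(1-\theta_1/\theta_2\big),$$
and the right side has a positive limit. Thus $G>1$ for large $\alpha$. Lemma 3.6 then gives $\tilde Q<Q$ for large $\ell_I$. ∎

### 5.5 Proof of Theorem 3.5

Since $h\le1$, we have $g\ln g\le t\theta g$. Jensen's inequality and (5) give
$$G\ln G\le\mathbb E[g\ln g]\le t\,\mathbb E[\theta g]\le\kappa t\,\mathbb E[\theta].\tag{8}$$
By Jensen's inequality again, $\alpha s\,\mathbb E[\theta]\le\ln\mathbb E[e^{\theta\alpha s}]=\ln(1/\rho)$. Since $t/(\alpha s)=1-\tilde s/s$, this proves (4).

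For sharpness, set $\alpha=1/s$, so that $t=1-\tilde s/s$. Fix $\delta\in(0,1)$. For large $\theta_1$, let
$$\theta_2=\frac{\delta\theta_1(e^{t\theta_1}-\kappa)}{(1-\delta)\kappa}>\theta_1.$$

First take a rule with $h(\theta_1)=1$ and $h(\theta_2)=0$. Lemma 3.8 gives an instance with $\pi=(\delta,1-\delta)$. In it, $G=\delta e^{t\theta_1}$ and $\ln(1/\rho)\le\theta_2$. As $\theta_1\to\infty$, we have $G\to\infty$ and
$$\frac{G\ln G}{\ln(1/\rho)}\ \ge\ \frac{\delta e^{t\theta_1}(t\theta_1+\ln\delta)}{\theta_2}\ \longrightarrow\ (1-\delta)\kappa t.$$

It remains to replace this rule by a majority vote. For fixed $\theta_1,\theta_2$, choose $a$ with $e^{-a\theta_1}>1/2>e^{-a\theta_2}$. By the law of large numbers, majorities of $n$ reviewers of depth $a$ have $h(\theta_1)\to1$ and $h(\theta_2)\to0$ as $n\to\infty$.

Lemma 3.8 applies to these panels for large $n$. The weights in (6) converge to $(\delta,1-\delta)$, so $G$ and $\rho$ converge to the values above. Choosing $\delta$ small, then $\theta_1$ large, then $n$ large gives the required sequence. ∎

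### 5.6 Proofs for Section 4

**Proposition 4.1.** In part 1, $H(\theta)=(\mathbb E_A[e^{-A\theta}])^{1/\theta}$ is a power mean of $e^{-A}$. It is nondecreasing, and strictly increasing when $A$ is nonconstant. Apply Theorem 3.4.

In part 2, a union bound gives $1-h(\theta)\le\theta^2\sum_{i<j}a_ia_j$. Hence $H(\theta)\to1$ as $\theta\to0$. Since $H\le1$, it can be nondecreasing only if $h\equiv1$.

In part 3, use (5) and the convexity of $\theta e^{t\theta}$:
$$\mathbb E[\theta]\ge\varepsilon\,\mathbb E[\theta e^{t\theta}]\ge\varepsilon\,\mathbb E[\theta]\,e^{t\mathbb E[\theta]}.$$
So $t\,\mathbb E[\theta]\le\ln(1/\varepsilon)$. Substitute this into (8), which also holds when $s=0$. ∎

**Theorem 4.2.** Define $v_0,w_0>0$ by $e^{-v_0\theta_0}=1-\delta_0$ and $e^{-w_0\theta_1}=\delta_1$. By (2), every feasible panel has $w\ge w_0$. Therefore
$$\Gamma\ge e^{w\theta_0}h(\theta_0)\ge e^{(w_0-v_0)\theta_0}=(1-\delta_0)\delta_1^{-\theta_0/\theta_1}.$$
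If $w_0\le v_0$, a single reviewer of depth $w_0$ is feasible and has price $1$.

Otherwise choose $v\in(0,v_0)$, $w>w_0$ and $\theta_*\in(\theta_0,\theta_1)$. Choose $a$ with $e^{-a\theta_0}>1/2>e^{-a\theta_*}$. Use a first reviewer of depth $v$, a second of depth $w-v$, and a jury of $n$ reviewers of depth $a$, where $n$ is odd. Repair if the first reviewer flags, or if both the second reviewer and a jury majority flag.

For large $n$, the least blocking weight is $w$. Let $M_n(\theta)$ be the probability that a jury majority misses. Then
$$e^{w\theta}h(\theta)=1+\big(e^{(w-v)\theta}-1\big)M_n(\theta).\tag{9}$$
As $n\to\infty$, we have $M_n(\theta_0)\to1$, while $M_n(\theta_*)$ and $M_n(\theta_1)$ tend to $0$. Hence $h(\theta_0)\to e^{-v\theta_0}>1-\delta_0$ and $h(\theta_1)\to e^{-w\theta_1}<\delta_1$. The panel is therefore feasible for large $n$.

For $\theta\le\theta_*$, expression (9) is at most $e^{(w-v)\theta_*}$. For $\theta\ge\theta_*$, Lemma 3.9 applied to the jury bounds it by
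$$1+\big(e^{(w-v)\theta_*}M_n(\theta_*)\big)^{\theta/\theta_*},$$
which tends to $1$ uniformly on this range. Thus $\Gamma\le e^{(w-v)\theta_*}$ for large $n$. Letting $v\uparrow v_0$, $w\downarrow w_0$ and $\theta_*\downarrow\theta_0$ completes the proof. ∎

## 6 Conclusions, limitations, and future work

In this model, the effect of a repair on worker quality depends on how the repaired errors were selected. For workers who already delegate, acting on any single flag is always safe, and every corroborating panel can lower quality. Among panels of a given size, an equal-depth majority has the highest worst-case price.

These prices are not estimates of typical harm. The lower-bound instances use reliable redoing ($p_w=1$), high institutional stakes and very small initial miss rates. When redoing is unreliable or effort savings matter more, quality can rise even as more errors escape. Theorem 3.1 also needs linear cost and a panel that sees every error. Workers who switch from manual work to delegation are covered by [1] and not by our bounds.

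The main modeling assumption is that a single visibility governs detection by both reviewers and workers. A natural next step is to let them notice different kinds of errors, and to find how much diversity makes corroboration safe.
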